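# Facet-Preserving Edge-Projection for the Maximum Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Edge-projection derives inequalities for the stable set polytope of a graph from those of a smaller graph. Rebennack et al. (2011) proved that it carries a rank facet to a facet under two additional hypotheses. We treat all nontrivial facets, without these hypotheses, for an edge $uv$ each of whose ends has a private neighbor. After deleting the common neighbors, the anti-projection is always a facet or a ridge, and we determine which. If the neighbors of $u$ other than $v$ form a clique, an explicit correction always gives a facet of the whole polytope. For such edges, a modified projection yields a bijection onto the facets adjacent to a clique facet, and we characterize the cliques that admit a projection of this kind. We also prove a sharp converse, and give an exact facet test for iterated projections whose running time is exponential only in the defect of the cut.

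**Keywords** maximum stable set problem · stable set polytope · edge-projection · facet · lifting

## 1 Introduction

This paper studies how facets behave under edge-projection. A set of nodes of a graph $G=(V,E)$ is *stable* if it contains no edge. The stable set polytope $P(G)$ is the convex hull of the incidence vectors of these sets. Cutting-plane methods for the maximum stable set problem need strong inequalities for $P(G)$, preferably facets.

Edge-projection is due to Mannino and Sassano (1996). Rossi and Smriglio (2001) made it a separation routine, which projects several edges, finds a clique in the resulting graph, and *anti-projects* its inequality. Rebennack et al. (2011) showed that the facet property can be lost in either direction. Their main theoretical result is a sufficient condition for one anti-projection of a rank facet to be a facet, once the common neighbors of the edge are deleted.

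Xavier and Campêlo (2011) generate facets by lifting from faces defined by cliques. Corrêa et al. (2018) combine this with the projection of cliques. Their lifting lemma gives a facet when the input is already a facet of the clique face. Their structural sufficient conditions concern tree-like families of cliques of equal size. When one end of the edge has degree two, anti-projection amounts to subdividing an edge or splitting a node. Facet formulas for these operations are due to Wolsey (1976), Barahona and Mahjoub (1994), and Au and Tunçel (2024).

We strengthen the result of Rebennack et al. in four ways.

1. For an edge whose two ends have private neighbors, we give a necessary and sufficient condition that covers all nontrivial facets. If the private neighbors of one end form a clique, as in the separation routine, a corrected formula needs no condition on the facet.
2. We determine exactly when a clique facet is itself a stable set polytope. In that case a modified projection preserves all facets, and it can be iterated.
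3. For the edges used by the routine, we bound how far the projection of a facet can be from a facet. The bound is attained.
4. We compute the dimension of the face of an iterated cut. The running time is exponential only in the number of nodes of its support that do not lie on projected edges belonging to $G$.

Section 2 treats the classical projection. Section 3 contains the modified projection and the converse. Iterated projections and complexity are the subject of Section 4, and Section 5 summarizes.

## 2 Anti-Projection of Facets

We consider arbitrary edges (Section 2.1) and then the edges used in separation (Section 2.2).

Let $\Gamma(u)$ be the neighborhood of a node $u$, let $\Gamma[u]=\Gamma(u)\cup\{u\}$, and let $\Gamma(I)=\bigcup_{u\in I}\Gamma(u)$. We write $a(S)=\sum_{i\in S}a_i$. The largest weight of a stable set, the empty set included, is $\alpha(G,a)$. A set $S$ is identified with its incidence vector $\chi^S$. A stable set is *tight* for an inequality if it satisfies it with equality.

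A facet $a^\top x\le b$ is *nontrivial* if it is not a non-negativity constraint. Then $a\ge0$, $b>0$, and every node lies in a tight set. A *ridge* is a face of codimension two. It lies in exactly two facets, which are called *adjacent*.

For an edge $e=uv$, put
$$\Gamma_{uv}=\Gamma(u)\cap\Gamma(v),\qquad A=\Gamma(u)\setminus\Gamma[v],\qquad B=\Gamma(v)\setminus\Gamma[u].$$
Thus $A$ and $B$ consist of the private neighbors of $u$ and $v$. Let $Q_e=\Gamma_{uv}\cup\{u,v\}$ and $G^\circ=G-Q_e$.

**Definition 1** (Mannino and Sassano 1996) The *projection* $G|e$ arises from $G^\circ$ by adding all missing edges between $A$ and $B$. The added edges are called *false*.

The edge $e$ is *strongly projectable* if every induced subgraph containing it has a maximum stable set that meets it. We call $e$ *semi-simplicial* if $\Gamma(u)\setminus\{v\}$ is a clique. Semi-simplicial edges are strongly projectable, and the separation routine deletes edges at $u$ to obtain one (Rossi and Smriglio 2001).

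We state the result to be improved with its hypotheses in the form in which its proof uses them.

**Proposition 1** (Rebennack et al. 2011) *Let $e$ be strongly projectable and let $x(W)\le l$ define a facet of $P(G|e)$. Suppose that*

- *(H1) deleting some false edge raises the stability number of $(G|e)[W]$, and*
- *(H2) some tight set avoids $A\cup B$.*

*Then $x(W)+x_u+x_v\le l+1$ defines a facet of $P(G-\Gamma_{uv})$.*

If $A$ or $B$ is empty, then $G|e$ is an induced subgraph of $G$, and ordinary sequential lifting applies (Padberg 1973). For the rest of Section 2, both sets are nonempty. Sequential lifting also extends any facet of $P(G-\Gamma_{uv})$ to a facet of $P(G)$.

### 2.1 Arbitrary Edges

Fix a nontrivial facet $a^\top x\le b$ of $P(G|e)$, and define the non-negative numbers
$$\lambda=\alpha(G^\circ,a)-b,\qquad \mu=b-\alpha\bigl(G^\circ-(A\cup B),a\bigr).$$
The *anti-projection* of the facet is
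$$a^\top x+\lambda(x_u+x_v)\le b+\lambda. \tag{1}$$
A smaller coefficient than $\lambda$ would make (1) invalid. A larger one would only add a multiple of $x_u+x_v\le1$.

Let $\mathcal T_u$ be the family of tight sets of $G|e$ that avoid $A$, and $\mathcal T_v$ the family of those that avoid $B$. Since $A$ is completely joined to $B$ in $G|e$, every tight set belongs to one of the two families. Neither family is empty, because some tight set meets $B$ and some tight set meets $A$. Let $\mathcal T_0$ be the nonempty family of stable sets of $G^\circ$ of weight $b+\lambda$.

**Theorem 1** *Let $e$ be any edge with $A,B\ne\emptyset$, and let $a^\top x\le b$ be any nontrivial facet of $P(G|e)$. Then (1) defines a facet or a ridge of $P(G-\Gamma_{uv})$. It defines a ridge if and only if there are a vector $d$ and a number $\theta$ with*
$$d(S)=0\ \ (S\in\mathcal T_u),\qquad d(S)=1\ \ (S\in\mathcal T_v),\qquad d(S)=\theta\ \ (S\in\mathcal T_0). \tag{2}$$
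*In particular, it defines a facet if $\lambda=0$ or $\mu=0$.*

*Proof* We proceed in three steps.

*First step.* Every stable set of $G-\Gamma_{uv}$ has the form $S$, $S\cup\{u\}$ or $S\cup\{v\}$, with $S$ stable in $G^\circ$. In the second case $S$ avoids $A$, and in the third it avoids $B$. In both of these cases $S$ is stable in $G|e$. Hence (1) is valid, and its tight sets of the three forms are given by $\mathcal T_0$, $\mathcal T_u$ and $\mathcal T_v$, respectively.

*Second step.* Let $L$ be the space of all $(c,c_u,c_v,c_0)$ such that
$$c^\top x+c_ux_u+c_vx_v=c_0$$
holds on these tight sets. The codimension of the face is $\dim L$.

Take an element of $L$ with $c_u=c_v$. Then $c(S)=c_0-c_u$ on all tight sets of $G|e$. As these span a facet, $c=\xi a$ and $c_0-c_u=\xi b$ for some $\xi$. A member of $\mathcal T_0$ gives $c_0=\xi(b+\lambda)$, so $c_u=\xi\lambda$. The element is therefore a multiple of $(a,\lambda,\lambda,b+\lambda)$.

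It follows that $\dim L\le2$, with equality exactly when $L$ has an element with $c_u\ne c_v$.

*Third step.* Suppose such an element exists. Since $b>0$, we can add a multiple of $(a,\lambda,\lambda,b+\lambda)$ to obtain $c_0=c_u$. We then scale so that $c_u-c_v=1$. Now $d=c$ and $\theta=c_0$ satisfy (2). Conversely, (2) gives $(d,\theta,\theta-1,\theta)\in L$.

If $\lambda=0$, then $\mathcal T_u\cup\mathcal T_v\subseteq\mathcal T_0$. If $\mu=0$, then $\mathcal T_u\cap\mathcal T_v\ne\emptyset$. In either case (2) has no solution. ∎

Proposition 1 is a special case. There, strong projectability gives $\lambda\le1$, (H1) gives $\lambda\ge1$, and (H2) says that $\mu=0$.

Hypothesis (H2) is not necessary, even for rank facets. Let $G|e$ be the complement of the cycle $1,2,\dots,7$, with the facet $\sum_i x_i\le2$. Take $A=\{1,2\}$, $B=\{4,5,6\}$, $\Gamma_{uv}=\emptyset$, and the false edges $15$, $24$, $25$. Then $\lambda=\mu=1$ and
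$$\mathcal T_u=\{34,45,56,67\},\qquad \mathcal T_v=\{71,12,23\}.$$
The first two conditions in (2) force $d=\frac12(1,1,1,-1,1,-1,1)$. This vector has different values on the members $\{1,2,5\}$ and $\{2,3,4\}$ of $\mathcal T_0$. So (1) defines a facet.

This facet shares only seven vertices with the facet $x_u+x_v\le1$, whereas a ridge in dimension nine needs eight. It is therefore not certified by lifting a facet of that face, as in Corrêa et al. (2018, Lemma 3).

### 2.2 Corrected Anti-Projection

When $A$ is a clique, the ridge case can be repaired by subtracting a clique inequality from (1).

**Theorem 2** *In the setting of Theorem 1, let $A$ be a clique and put $\nu=\min\{\lambda,\mu\}$.*

*(a) The inequality*
$$a^\top x-\nu\,x(A)+(\lambda-\nu)x_u+\lambda x_v\le b+\lambda-\nu \tag{3}$$
*defines a facet of $P(G-\Gamma_{uv})$. Different facets of $P(G|e)$ give different facets. Inequality (1) defines a facet if and only if $\nu=0$.*

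*(b) Let $e$ be semi-simplicial. Extend (3) by giving each $w\in\Gamma_{uv}$ the coefficient*
$$b+\lambda-\nu-\alpha(G-\Gamma[w],a).$$
*The result defines a facet of $P(G)$. Together with $x\ge0$ and the inequalities of the cliques $Q_e$ and $\Gamma[u]\setminus\{v\}$, it implies every valid inequality of the form $a^\top x+\lambda'x(Q_e)\le b+\lambda'$.*

*Proof* (a) Inequality (3) is (1) minus $\nu$ times the inequality of the clique $K=A\cup\{u\}$. Let $S$ be stable in $G-\Gamma_{uv}$.

*Case 1:* $S$ meets $K$. Then $S$ has the same slack in (3) as in (1).

*Case 2:* $S$ avoids $K$ and contains $v$. Then $S\setminus\{v\}$ avoids $A\cup B$. The left-hand side of (3) is at most $b-\mu+\lambda$, and this value is attained.

*Case 3:* $S$ avoids $K$ and $v$. Then $S$ is stable in $G|e$. The left-hand side is at most $b$, and a member of $\mathcal T_u$ attains this value.

We have $\max\{b-\mu+\lambda,\,b\}=b+\lambda-\nu$. Hence (3) is valid and has a tight set that avoids $K$.

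If $\nu=0$, then (3) equals (1), which is a facet by Theorem 1. Let $\nu>0$. By Cases 2 and 3, a stable set avoiding $K$ has slack at least $\nu$ in (1). So the face of (1) lies in the hyperplane $x(K)=1$. This is not the hyperplane of (1), in which $x_v$ has coefficient $\lambda>0$. By Theorem 1, the face of (1) is a ridge. The face of (3) contains this ridge and a point with $x(K)=0$. It is a proper face, as the right-hand side is positive, and therefore a facet.

Write (3) as $\pi^\top x\le\pi_0$. Then $b=\pi_0-\pi_u$, and $a=\pi+(\pi_v-\pi_u)\chi^A$ on the nodes of $G|e$. So the new facet determines the old one.

(b) Now $\Gamma_{uv}$ is a clique, and $G-\Gamma[w]$ contains no node of $A\cup Q_e$. The chosen coefficient thus makes the inequality valid for all stable sets containing $w$, and tight for one of them. Each node $w$ contributes one further affinely independent tight set, so we obtain a facet of $P(G)$.

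Since $\alpha(G-\Gamma[w],a)\le b$, the coefficient of $w$ is at least $\lambda-\nu$. Validity of the inequality with $\lambda'$ forces $\lambda'\ge\lambda$. To the facet, add $\nu$ times the inequality of $\Gamma[u]\setminus\{v\}$ and $\lambda'-\lambda$ times that of $Q_e$. The sum is the inequality with $\lambda'$, except for possibly larger coefficients on $\Gamma_{uv}$. ∎

Part (b) applies to the cut of Rossi and Smriglio (2001) and to its weighted version in Rebennack et al. (2011, Proposition 2). Suppose one of these, derived from a nontrivial facet, cuts off a non-negative point that satisfies the two clique inequalities. Then the new facet cuts off that point too.

For rank facets there are just three outcomes.

**Corollary 1** *Let $A,B\neq\emptyset$, let $A$ be a clique, and let $x(W)\le l$ define a facet of $P(G|e)$. Then $\lambda\in\{0,1\}$, and the following inequality defines a facet of $P(G-\Gamma_{uv})$:*
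$$\begin{array}{ll}
x(W)\le l&\text{if }\lambda=0,\\
x(W)+x_u+x_v\le l+1&\text{if }\lambda=1\text{ and (H2) holds},\\
x(W\setminus A)+x_v\le l&\text{if }\lambda=1\text{ and (H2) fails}.
\end{array}$$

*Proof* A stable set of $G^\circ$ has at most one node in $A$, and without that node it is stable in $G|e$. So $\lambda\le1$.

Suppose $k\in A\setminus W$. Removing $k$ from a tight set that contains it gives a tight set avoiding $A\cup B$. Hence $A\subseteq W$ whenever (H2) fails. Now apply Theorem 2(a). ∎

For a weighted example, let $G|e$ be the wheel with rim $1,\dots,5$ and hub $h$. Its facet is $x_1+\dots+x_5+2x_h\le2$. Take $A=\{1,h\}$, $B=\{2,5\}$ and $\Gamma_{uv}=\emptyset$, with all four edges between $A$ and $B$ false. Then $\lambda=2$ and $\mu=1$. The usual anti-projection is only a ridge, while (3) gives the facet
$$x_2+x_3+x_4+x_5+x_h+x_u+2x_v\le3.$$

## 3 Exact Projections

Definition 1 deletes all of $Q_e$. Keeping more nodes gives a bijection between facets (Section 3.1) and a converse (Section 3.2). The graphs used here are related to the struction of Ebenegger et al. (1984) and its weighted variants (Gellner et al. 2021), which were designed to preserve optimal values.

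### 3.1 Facets Adjacent to a Clique Facet

A vertex of a polytope is *simple* if its number of neighbors equals the dimension of the polytope. By Chvátal (1975), two distinct stable sets are neighbors in $P(G)$ if and only if their symmetric difference induces a connected subgraph. The next lemma has a known analogue for 2-level polytopes (see Bohn et al. 2019).

**Lemma 1** *A face $F$ of $P(G)$ is affinely isomorphic to a stable set polytope if and only if it has a simple vertex.*

*Proof* The origin is a simple vertex of every stable set polytope.

Conversely, let $S_0$ be a simple vertex of $F$. Write its neighbors in $F$ as $S_0\triangle D$ with $D\in\mathcal D$. Define a graph $G_F$ on $\mathcal D$ by joining two sets if they intersect or if an edge of $G$ runs between them. Put
$$\Phi(y)=\chi^{S_0}+\sum_{D\in\mathcal D}y_D\bigl(\chi^{S_0\triangle D}-\chi^{S_0}\bigr).$$

Let $\{D_1,\dots,D_r\}$ be stable in $G_F$. Its image is $S=S_0\triangle(D_1\cup\dots\cup D_r)$. Each edge of $G$ meets at most one $D_i$, so $S$ is stable. It lies in the affine hull of $F$, and hence in $F$.

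Next let $S$ be a vertex of $F$, and let $D$ be a component of $G[S\triangle S_0]$. The sets $S_0\triangle D$ and $S\triangle D$ are stable, and their incidence vectors sum to $\chi^{S_0}+\chi^S$. Both therefore lie in $F$, and $D\in\mathcal D$. So the components form a stable set of $G_F$ with image $S$.

Thus $\Phi$ maps $P(G_F)$ onto $F$. It is injective because $|\mathcal D|=\dim F$. ∎

A maximal clique $Q$ defines the facet $F_Q=\{x\in P(G):x(Q)=1\}$ (Padberg 1973). For this facet, the condition of Lemma 1 is local.

**Definition 2** A node $u\in Q$ is a *pivot* of $Q$ if

- every $z\in\Gamma(u)\setminus Q$ has exactly one non-neighbor $\bar z$ in $Q$, and
- any two such nodes with the same non-neighbor are adjacent.

The *exact projection* $G^+$ arises by making $\Gamma(u)$ a clique, joining each $z\in\Gamma(u)\setminus Q$ to all neighbors of $\bar z$ in $G$, and deleting $u$.

If $e=uv$ is semi-simplicial, then $u$ is a pivot of $Q_e$, and $G|e$ is an induced subgraph of $G^+$. If $\Gamma_{uv}=\emptyset$, then $\{u,v\}$ has a pivot exactly when $A$ or $B$ is a clique (possibly empty).

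**Theorem 3** *Let $Q$ be a maximal clique of a graph $G$ with at least two nodes. The following are equivalent:*

1. *$Q$ has a pivot.*
2. *$F_Q$ is affinely isomorphic to a stable set polytope.*
3. *$F_Q$ is combinatorially equivalent to a stable set polytope.*

*Let $u$ be a pivot and let $c^\top y\le\beta$ be any facet of $P(G^+)$. Put $\hat c_u=0$, put $\hat c_z=c_z-c_{\bar z}$ for $z\in\Gamma(u)\setminus Q$, and put $\hat c_z=c_z$ for all other nodes. Then*
$$\hat c^\top x+\kappa\,x(Q)\le\beta+\kappa,\qquad \kappa=\alpha(G-Q,\hat c)-\beta, \tag{4}$$
*defines a facet of $P(G)$. This is a bijection from the facets of $P(G^+)$ to the facets of $P(G)$ adjacent to $F_Q$.*

*Proof* For $u\in Q$, let $\mathcal I_u$ be the family of stable subsets of $\Gamma(u)$ that meet $Q$. It contains the singletons of $Q\setminus\{u\}$. As $Q$ is maximal, it also contains a pair through each $z\in\Gamma(u)\setminus Q$. Hence $|\mathcal I_u|\ge|\Gamma(u)|$. Equality means that these pairs are unique and that there is no triple, that is, that $u$ is a pivot.

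*First step.* Clearly 2 implies 3. Assume 3. Then $F_Q$ has a simple vertex $S_0$. Let $u$ be its node in $Q$, and consider the following stable sets:

- $S_0\setminus\{z\}$, for $z\in S_0\setminus\{u\}$;
- $(S_0\setminus\Gamma(z))\cup\{z\}$, for $z\notin S_0\cup\Gamma(u)$;
- $(S_0\setminus\Gamma(I))\cup I$, for $I\in\mathcal I_u$.

They are distinct and meet $Q$. Each has a connected symmetric difference with $S_0$; in the last case this holds because all nodes of $I$ are adjacent to $u$. Since $S_0$ is simple,
$$|V\setminus\Gamma[u]|+|\mathcal I_u|\le|V|-1.$$
So $|\mathcal I_u|=|\Gamma(u)|$, and $u$ is a pivot.

*Second step.* Let $u$ be a pivot. The neighbors of $\{u\}$ in $F_Q$ are the sets $\{u,z\}$ with $z\notin\Gamma[u]$ and the members of $\mathcal I_u$. There are $|V|-1$ of them, so $\{u\}$ is simple. Lemma 1 gives statement 2.

In the proof of that lemma, $\mathcal D$ has one member for each node $z\ne u$. It is $\{z\}$ if $z\notin\Gamma[u]$, it is $\{u,z\}$ if $z\in Q$, and it is $\{u,z,\bar z\}$ otherwise. With this labeling, the graph constructed there is $G^+$. The isomorphism $x=\Phi(y)$ reads
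$$x_u=1-y(\Gamma(u)),\qquad x_w=y_w+\sum_{z:\,\bar z=w}y_z\ \ (w\in Q\setminus\{u\}),\qquad x_z=y_z\ \ (z\notin Q).$$

*Third step.* These formulas give $\hat c^\top\Phi(y)=c^\top y$. So (4) is valid on $F_Q$, where it defines the image $R$ of the given facet. For stable sets avoiding $Q$, the choice of $\kappa$ makes (4) valid, with equality for at least one of them.

The face of (4) thus contains the ridge $R$ and a point outside the hyperplane of $F_Q$, but it does not contain $F_Q$. It is the second facet through $R$. Finally, the facets of $F_Q$ correspond bijectively to the facets adjacent to $F_Q$. ∎

As the theorem places no condition on the facet, it can be applied repeatedly.

**Corollary 2** *Let $G'$ arise from $G$ by any sequence of exact projections. Repeated use of (4) maps the facets of $P(G')$ injectively to facets of $P(G)$. In particular, every maximal clique of $G'$ yields a facet of $P(G)$.*

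### 3.2 The Converse Direction

Rebennack et al. (2011) exhibit a facet whose projection is the sum of two triangle inequalities. We now bound how far the projection can be from a facet.

For a node $u$, construct $G^*$ from $G-\Gamma[u]$ as follows. Add a clique with one node for each nonempty stable set $I\subseteq\Gamma(u)$, and join $I$ to the nodes of $\Gamma(I)\setminus\Gamma[u]$. Let $s$ be the number of these sets with $|I|\ge2$. Then $G^*$ has $|V|-1+s$ nodes.

If $uv$ is semi-simplicial, the sets with $|I|\ge2$ are the pairs $\{k,v\}$ with $k\in A$, so $s=|A|$. Together with $V\setminus\Gamma[u]$, these pairs induce a copy of $G|e$.

The *projection* of an inequality $\pi^\top x\le\pi_0$ is $c^\top y\le\pi_0-\pi_u$, where
$$c_z=\pi_z\ \ (z\notin\Gamma[u]),\qquad c_I=\pi(I)-\pi_u .$$

**Theorem 4** *Let $s\ge1$. The projection of every facet of $P(G)$ with $\pi_u>0$ defines a proper face of $P(G^*)$ of codimension at most $s$. It is a positive combination of at most $s$ facet-defining inequalities.*

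*If $s=1$ and $\{k,v\}$ is the stable pair in $\Gamma(u)$, then projection is a bijection between the facets of $P(G)$ with $\pi_u>0$ and the facets of $P(G^*)$ with $c_{\{k,v\}}>c_{\{k\}}+c_{\{v\}}$.*

*Proof* Define an affine map $x=\Psi(y)$ by
$$x_u=1-\sum_Iy_I,\qquad x_z=\sum_{I\ni z}y_I\ \ (z\in\Gamma(u)),\qquad x_z=y_z\ \ (z\notin\Gamma[u]).$$
It maps the stable sets of $G^*$ onto the stable sets of $G$ that meet $\Gamma[u]$, and $\pi^\top\Psi(y)=c^\top y+\pi_u$.

Let $\pi_u>0$. A stable set avoiding $\Gamma[u]$ gains weight when $u$ is added. So the inequality is valid if and only if its projection is valid, and in that case $\Psi$ maps the face of the projection onto the face of the inequality. Moreover $c\ne0$, because
$$\pi_u=c_{\{z,z'\}}-c_{\{z\}}-c_{\{z'\}} \tag{5}$$
for every stable pair $\{z,z'\}\subseteq\Gamma(u)$.

The projection of a facet therefore defines a proper face of dimension at least $|V|-1$, that is, of codimension at most $s$. The valid inequalities that are tight on this face form a cone of dimension at most $s$, generated by facet-defining inequalities. Carathéodory's theorem gives the second claim.

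If $s=1$, then (5) recovers $\pi_u$, and hence $\pi$, from $c$. So $\pi\mapsto c$ is a linear bijection, and $\Psi$ is an affine bijection. Corresponding faces then have the same dimension. ∎

Every other facet of $P(G)$ is $x_u\ge0$ or comes from a facet of $P(G-u)$. For $s=1$, we thus obtain a complete description of $P(G)$ from descriptions of $P(G^*)$ and $P(G-u)$.

**Corollary 3** *Let $e$ be semi-simplicial, and let $\emptyset\ne A\subseteq W\subseteq V\setminus Q_e$. If $x(W)+x(Q_e)\le l+1$ defines a facet of $P(G)$, then $x(W)\le l$ defines a proper face of $P(G|e)$ of codimension at most $|A|$. The bound is attained for every value of $|A|$.*

*Proof* The projection of the facet is $x(W)\le l$, written on the copy of $G|e$ in $G^*$. Tight sets of $G^*$ restrict to tight sets of $G|e$. So every equation of the face in $P(G|e)$ also holds on the face in $P(G^*)$, and Theorem 4 gives the bound.

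For sharpness, take cliques $\{u,k_1,\dots,k_s\}$ and $\{v,m_1,\dots,m_s\}$, joined only by the edge $uv$. Add a stable set $R=\{r_1,\dots,r_s\}$, where $r_i$ is adjacent to $k_i$ and $m_i$. A stable set that meets both cliques misses some $r_i$, so $x(V)\le s+1$ is valid.

The sets $R\cup\{u\}$ and $R\cup\{v\}$ are tight. So are the unions of $R\setminus\{r_i\}$ with $\{m_i,u\}$, with $\{k_i,v\}$ and with $\{k_i,m_i\}$. Comparing these sets shows that any equation holding on them has equal coefficients. Hence the inequality defines a facet.

Its projection is the sum of the inequalities of the $s$ disjoint triangles $\{k_i,m_i,r_i\}$ of $G|e$. So its face has codimension at least $s$. ∎

## 4 Computational Complexity

The coefficients in (3) and (4) are optimal values of stable set problems. The following result shows that such a difficulty is already present for rank facets.

**Proposition 2** *Given $G$, an edge $uv$ and a rank facet $x(W)\le l$ of $P(G|uv)$, it is $\mathcal{NP}$-hard to decide whether $x(W)+x_u+x_v\le l+1$ defines a facet of $P(G)$. This holds even if $u$ has degree two and $\Gamma_{uv}=\emptyset$.*

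*Proof* Take a 3-SAT formula with $l\ge2$ clauses. Let $X$ consist of one triangle $X_i$ per clause, with complementary literals joined. Then $X$ has a stable set of size $l$ exactly when the formula is satisfiable.

Add two cycles $Z=z_1\dots z_{2l+1}$ and $Z'$, both of length $2l+1$. Join each node of $X_i$ to $z_{2i-1},z_{2i},z_{2i+1}$, and join $Z'$ completely to $X\cup Z$. Call this graph $H$.

In a stable subset of $X\cup Z$, a node of $X_i$ can be replaced by $z_{2i}$. Hence $H$ has stability number $l$. The maximum stable sets of each odd cycle span its coordinate space, and each node of $X_i$ can replace $z_{2i}$ in $\{z_2,z_4,\dots,z_{2l}\}$. So $x(V(H))\le l$ defines a facet.

Choose $k\in Z'$ and put $A=\{k\}$. Let $B$ consist of $Z$ and the two neighbors of $k$ on $Z'$. Construct $G$ by deleting all edges between $k$ and $B$, adding a path $k,u,v$ with new nodes $u,v$, and joining $v$ to $B$. Then $G|uv=H$ and $\lambda=1$.

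The nodes of $Z'$ outside $A\cup B$ form a path with stability number $l-1$. So (H2) holds exactly when the formula is satisfiable. Apply Theorem 2(a). ∎

Iterated cuts have additional structure. Let
$$R(G)=\{x\in[0,1]^V: x_i+x_j\le1\text{ for all }ij\in E\},$$
and let $\alpha^*(G,a)$ be the maximum of $a^\top x$ over $R(G)$. The vertices of $R(G)$ are half-integral (Nemhauser and Trotter 1974). Following Lovász and Schrijver (1991), the *defect* of an integral inequality $a^\top x\le b$ is $\delta=2(\alpha^*(G,a)-b)$. If $\delta<0$, the inequality is valid and has no tight set.

Branching that lowers the defect is used by Lovász and Schrijver, and for optimization by Lokshtanov et al. (2014). We use it to capture all tight sets.

**Theorem 5** *For an integral inequality $a^\top x\le b$ of defect $\delta\ge0$, one can decide whether it is valid for $P(G)$ and, if so, compute the dimension of its face. The running time is $2^\delta$ times a polynomial in the input length.*

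*Proof* *First step.* A subproblem is a face of $R(G)$ obtained by fixing variables to $0$ or $1$. Its value is the maximum of $a^\top x$ on it, or $-\infty$ if it is empty. Starting from $R(G)$, treat each subproblem as follows.

- If its value is less than $b$, discard it.
- Otherwise, if both $x_i=0$ and $x_i=1$ lower its value for some $i$, branch on $x_i$.
- Otherwise, call it a leaf.

Each branching lowers the value by at least $\frac12$, so there are $O(2^\delta)$ subproblems. Every stable set of weight at least $b$ belongs to a leaf.

*Second step.* We show that the optimal face $F$ of a leaf contains an integral point. This face is described by the constraints of $R(G)$, some of them set to equality.

Let $x,y\in F$ with $y$ half-integral. Overwrite $x$ by $y$ in all coordinates where $y$ is integral. We claim that the result lies in $F$. A constraint on whose variables $y$ is entirely integral, or entirely fractional, is inherited from $y$ or from $x$. Any other constraint belongs to an edge $ij$ with $y_i=0$ and $y_j=\frac12$. It is not one of the equalities, and it holds because the new $i$-th coordinate is $0$.

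As the subproblem is a leaf, for each $i$ some vertex $y^i$ of $F$ is integral in coordinate $i$. Overwriting by all the $y^i$ in turn gives an integral point of $F$.

Hence the inequality is valid if and only if no leaf has value greater than $b$. In that case, its tight sets are the integral points of the optimal faces of the leaves.

*Third step.* The integral points of such a face are the solutions of a 2-SAT formula. Fix one solution $S_0$, and describe each solution $S$ by its difference set $S\triangle S_0$. Solutions of a 2-SAT formula are closed under coordinatewise majority. Taking the majority with $S_0$ shows that difference sets are closed under intersection.

So every non-constant variable $i$ lies in a smallest difference set $D_i$. It can be computed in polynomial time, since $j\in D_i$ exactly when no solution differs from $S_0$ at $i$ and agrees with it at $j$.

Group the variables with equal $D_i$ into classes. Every difference set is a union of classes. The set $D_i$ consists of the class of $i$ and of classes of variables $j$ with $D_j\subsetneq D_i$. By induction, the vectors $\chi^{D_i}$ span the incidence vectors of all classes. Therefore $S_0$ and the sets $S_0\triangle D_i$ affinely span all solutions.

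Collect these at most $|V|+1$ points for each leaf. Gaussian elimination gives the dimension of their affine hull. ∎

This yields an exact test for the cuts of the separation routine. The intermediate inequalities need not be facets, and edges may have been deleted on the way.

**Corollary 4** *Let $x(W)\le t+1$ arise from a clique inequality by $t$ anti-projections with coefficient one. Suppose that $t'$ of the projected edges are edges of $G$, and put $p=|W|-2t'$. Then one can decide in time $4^p|V|^{O(1)}$ whether the inequality defines a facet of $P(G)$.*

*Proof* The $t'$ edges form a matching in $G[W]$. Hence $\alpha^*(G,\chi^W)\le t'+p$, and the defect is at most $2p-2$. Apply Theorem 5. ∎

If all projected edges belong to $G$ and no common neighbors enter the cut, then $p$ is the size of the initial clique, whatever the number of projections. The corrected anti-projection admits a similar bound.

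**Corollary 5** *Let $G_0=G$ and $G_i=G_{i-1}|e_i$ for $i=1,\dots,t$, where the set $A$ of each $e_i$ is a clique. Start from the inequality of a clique $W_t$ of $G_t$ with $q\ge2$ nodes. For $i=t,\dots,1$, apply Corollary 1 in $G_{i-1}[W_i\cup e_i]$ and call the new support $W_{i-1}$. If $A$ or $B$ misses $W_i$, keep the inequality unchanged. The result is a rank facet of $P(G[W_0])$, and it can be computed in time $2^q|V|^{O(1)}$.*

*Proof* A facet remains a facet on the subgraph induced by its support. So at each stage $x(W_i)\le l_i$ defines a facet of $P(H)$, where $H=G_i[W_i]$. The three outcomes of Corollary 1 preserve $|W_i|\ge2$ and $|W_i|-2l_i\le q-2$.

We claim that $|\Gamma(I)|\ge|I|$ for every stable set $I$ of $H$. Otherwise take a minimal violating set $I$ and a node $z\in I$. By Hall's theorem, $I\setminus\{z\}$ is matched onto $\Gamma(I)$. A stable set missing $z$ then has fewer than $|I|$ nodes in $I\cup\Gamma(I)$, and replacing them by $I$ enlarges it. So $x_z=1$ on the facet, which is impossible for $|W_i|\ge2$. By the claim and half-integrality, $\alpha^*(H,\mathbf 1)\le|W_i|/2$.

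Hypothesis (H2) asks for a stable set of size $l_i$ in $H-(A\cup B)$. Moreover, $\lambda=1$ exactly when, for some $k\in A\cap W_i$, there is a stable set of size $l_i$ in $H$ that avoids $A$ and the neighbors of $k$ in $G_{i-1}$. Each question asks whether a valid inequality of defect at most $q-2$, on an induced subgraph of $H$, has a tight set. Theorem 5 answers it. ∎

## 5 Conclusions

The sufficient condition of Rebennack et al. (2011) has been replaced by exact statements.

- For an edge with private neighbors at both ends, a nontrivial facet anti-projects to a facet or a ridge of $P(G-\Gamma_{uv})$. System (2) decides which.
- If the edge is also semi-simplicial, the corrected anti-projection always gives a facet of $P(G)$. Together with two clique inequalities and non-negativity, it implies the usual cut.
- A clique facet is a stable set polytope exactly when the clique has a pivot. The exact projection then produces all adjacent facets.
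- For a semi-simplicial edge with $A\neq\emptyset$, a facet with positive coefficient at $u$ projects to a face of $P(G^*)$ of codimension at most $|A|$. The bound is sharp.
- The facet property of an iterated cut can be decided in time exponential only in its defect.

If a routine deletes edges to make $e$ semi-simplicial, then Theorems 2 to 4 refer to the graph after the deletion. The cuts remain valid for the original graph, where Theorem 5 can test them. We have not run experiments, so it remains open whether the stronger cuts repay their cost in a Branch & Cut solver.
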